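# The Memorization Capacity of Loss-Sensitive GANs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Loss-Sensitive GAN (LS-GAN) pairs each real example with a random generated sample, and trains a $\kappa$-Lipschitz loss function to separate the two by their distance. We determine how many pairs such a function can memorize. In dimension $d$ there is a sharp threshold at $m=\alpha_c\kappa^d$ pairs, where $\alpha_c$ is given by the top eigenvalue of an exponential distance kernel. For uniform samples on the pixel cube with the $\ell_1$ margin, $\alpha_c=(0.66274\ldots)^{2d}$, and the base is the Laplace limit constant. We find the limit law of the smallest Lipschitz constant that meets every margin, and show that it has an atom at the threshold. We also prove that the transition has infinite order: at $m=e^\varepsilon\alpha_c\kappa^d$ the optimal training error is $\varepsilon^{O(1)}e^{-c/\sqrt\varepsilon}$, with $c$ determined exactly. The threshold is created by the random pairing, and it disappears when all real and generated samples are compared.

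## 1 Introduction

In the LS-GAN of Qi [1], a loss function $L$ replaces the discriminator. Given a metric $\Delta$ and randomly paired real and generated samples $(x_i,y_i)$, it is trained towards the constraints
$$L(y_i)-L(x_i)\ge\Delta(x_i,y_i),\qquad i=1,\dots,m,\tag{1}$$
and regularized by a bound $\kappa$ on its Lipschitz constant.

If $\kappa$ is very large, (1) can be met even when the generator is perfect, and the loss function has then only memorized the sample. This leads us to ask: *how many pairs can a $\kappa$-Lipschitz loss function memorize, and what happens when it is given slightly more?*

Covering arguments suggest the scale $m\asymp\kappa^d$. At this scale, however, a positive fraction of the real examples lie very close to a generated sample, so an ordinary Lipschitz margin classifier has positive training error however small $m/\kappa^d$ is. The LS-GAN behaves differently, because a real example is almost never paired with its close neighbor.

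### 1.1 Objective: Towards an Exact Capacity

We will identify a critical value $\alpha_c$ of the *load* $m/\kappa^d$. Below it, the training error vanishes, and all constraints can be met with an explicit positive limiting probability. Above it, every loss function has training error bounded away from zero. We determine this error near $\alpha_c$ up to polynomial factors. The results allow any metric margin, different real and generated distributions, and data on manifolds.

### 1.2 Extensions: Pixel Cubes and Unpaired Objectives

We solve the eigenvalue problem in closed form for the $\ell_1$ margin on $[-1,1]^d$, the geometry used in the experiments of [1]. In one dimension we also obtain the entire limit law in closed form. We then show that averaging the same objective over all $m^2$ pairs destroys the threshold.

### 1.3 Paper Structure

After discussing earlier work in Section 2, we reduce the training problem to one about walks in Section 3. Sections 4 and 5 treat exact fitting and the training error. Section 6 contains the extensions and Section 7 concludes. The lemmas are proved in the appendices.

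## 2 Related Work

Generalization bounds for GANs in terms of the number of parameters were given in [2] and, for the LS-GAN, in [1]. The latter also formulated training over all Lipschitz functions as a linear program and described its cone-shaped solutions. We study the value of that program on random samples.

For Lipschitz classes, von Luxburg and Bousquet [3] gave covering bounds for margin classifiers. Following the law of robustness of Bubeck and Sellke [4], Wu, Huang and Zhang [5] showed that fitting $m$ labels below the noise level requires $\kappa=\Omega(m^{1/d})$. These results give orders of magnitude. Exact capacities are classical for perceptrons [6, 7], and thresholds for pairwise comparisons were recently obtained in Bradley–Terry regression [8]. We know of no earlier exact capacity for the full Lipschitz class.

The closest mathematical work concerns the complete graph with independent exponential edge weights. Aldous [9] found the threshold $1/e$ for long paths of small average weight. Mathieu and Wilson [10] found the limit law of the minimum mean-weight cycle, including its atom, and Ding, Sun and Wilson [11] refined it. Our proof of Theorem 1 follows the cycle-counting scheme of [10]. Ding and Goswami [12] bounded the density of the longest light path between $e^{-C_1/\sqrt\varepsilon}$ and $e^{-C_2/\sqrt\varepsilon}$, with unspecified constants. We borrow their idea of extracting many disjoint short paths by a Turán-type inequality.

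In our problem the weights are dependent and geometric, as in the stacker crane problem [13], and we obtain matching constants in the exponent. The damped sine functions we use come from the work of Brunet and Derrida [14] and from the theory of killed branching random walks [15, 16].

## 3 The Non-Parametric LS-GAN

Let $(\mathcal D,\Delta)$ be a compact metric space of diameter $B$, with closed balls $\mathcal B(y,r)$. Let $x_1,\dots,x_m\sim P$ and $y_1,\dots,y_m\sim Q$ be independent, where $P$ is the data distribution and $Q$ is the distribution of a fixed generator. Let $\mathcal F_\kappa$ be the class of nonnegative $\kappa$-Lipschitz functions. The empirical objective of [1] is
$$S_m=\min_{L\in\mathcal F_\kappa}\Big\{\frac1m\sum_iL(x_i)+\frac\lambda m\sum_i\xi_i\Big\},\qquad \xi_i=\big(\Delta(x_i,y_i)+L(x_i)-L(y_i)\big)_+.$$
Consistency is obtained there as $\lambda\to\infty$, so the main quantity is the *training error*
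$$H_m=\min_{L\in\mathcal F_\kappa}\frac1m\sum_i\xi_i.$$
Let $\kappa_m^*$ be the smallest $\kappa$ with $H_m=0$. "At load $\alpha$" means that $m\to\infty$ with $m/\kappa^d\to\alpha\in(0,\infty)$, for the dimension $d$ of Assumption 1 below. "W.h.p." means with probability tending to one.

A *walk* with $k\ge0$ steps is a sequence of indices $(i_0,\dots,i_k)$, along which we write $X_j=x_{i_j}$ and $Y_j=y_{i_j}$. It is a *chain* if its indices are distinct. It is a *cycle* if $k\ge1$, $i_0=i_k$ and $i_1,\dots,i_k$ are distinct; cycles are identified up to rotation. The *links* of a walk are the pairs $\{Y_{j-1},X_j\}$, with scaled lengths $r_j=\kappa\Delta(Y_{j-1},X_j)$. Its *gain* and *reduced gain* are
$$V_\kappa=\sum_{j=1}^k\big(\Delta(X_j,Y_j)-r_j\big),\qquad \widetilde V_\kappa=\sum_{j=1}^k\big(\Delta(Y_{j-1},Y_j)-r_j\big).$$
By the triangle inequality,
$$\widetilde V_{\kappa+1}\le V_\kappa\le\widetilde V_{\kappa-1}.\tag{2}$$
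Replacing $\kappa$ by $\kappa\pm1$ does not change the limiting load.

The next lemma is the classical criterion for difference constraints, expressed with the cone functions of [1].

**Lemma 1.**

(i) *For every $L\in\mathcal F_\kappa$ and every walk, $L(Y_k)-L(Y_0)\ge V_\kappa-\sum_{j=1}^k\xi_{i_j}$.*

(ii) *If all walks inside an index set $\mathcal I$ have gain at most $M\ge0$, then some $L\in\mathcal F_\kappa$ with $L\le M+B$ has $\xi_i=0$ for all $i\in\mathcal I$.*

(iii) *$H_m=0$ if and only if no cycle has positive gain.*

See Appendix A for the proof.

## 4 Theoretical Analysis: Exact Fitting

**Assumption 1.** There are $d\ge1$ and $C_0<\infty$ such that:

- I. $P(\mathcal B(y,r))\le C_0r^d$ for all $y$ and $r$.
- II. The limit $p(y)=\lim_{r\to0}P(\mathcal B(y,r))/r^d$ exists for $Q$-almost every $y$, and the *overlap measure* $\mu(\mathrm dy)=p(y)Q(\mathrm dy)$ is nonzero.
- III. $Q$ has no atoms.

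For example, let $P$ have a compactly supported Lipschitz density on $\mathbb R^d$ with any norm. Then $p$ is that density times the volume of the unit ball. The generator may be any compactly supported atomless distribution that charges $\{p>0\}$, even one on a thin manifold.

For $s>0$, let $\rho(s)$ be the largest eigenvalue of the operator
$$T_s\varphi(y)=\int e^{s\Delta(y,y')}\varphi(y')\,\mu(\mathrm dy')$$
on $L^2(\mu)$. Writing $t!=\Gamma(t+1)$, put $\Phi(s)=\log\big(d!\,\rho(s)/s^d\big)$.

**Lemma 2.** *Under Assumption 1, $\Phi$ is analytic and has a unique minimizer $s_*$, with $\sigma^2:=\Phi''(s_*)>0$. On a complex disc around $s_*$, the function $\rho$ extends analytically, and there is an analytic family $\varphi_z\in C(\mathcal D)$ with $T_z\varphi_z=\rho(z)\varphi_z$. The moduli $|\varphi_z|$ are uniformly bounded above and away from zero. For real $s$ in the disc, $\varphi_s>0$, and $\operatorname{tr}T_s^k/\rho(s)^k\to1$ uniformly as $k\to\infty$.*

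We define the *capacity* by
$$\boxed{\ \alpha_c=e^{-\Phi(s_*)}=\max_{s>0}\frac{s^d}{d!\,\rho(s)}.\ }$$
Let $\operatorname{per}(y)=\sum_{j=1}^k\Delta(y_{j-1},y_j)$, with $y_0=y_k$, be the perimeter of a closed polygon, and set
$$\Lambda(\alpha)=\sum_{k\ge2}\Lambda_k\alpha^k,\qquad \Lambda_k=\frac{(d!)^k}{k\,(dk)!}\int\operatorname{per}(y)^{dk}\,\mathrm d\mu^{\otimes k}.$$

**Lemma 3.** *Under Assumption 1, $\Lambda(\alpha)<\infty$ if and only if $\alpha\le\alpha_c$.*

**Lemma 4.** *Under Assumption 1, let $N_k$ count the $k$-step cycles of positive reduced gain. At load $\alpha$, for each fixed $K$, the counts $N_2,\dots,N_K$ converge jointly to independent Poisson variables with means $\Lambda_k\alpha^k$. If $\alpha<\alpha_c$, then $\lim_{K\to\infty}\limsup_m\sum_{k>K}\mathbb EN_k=0$.*

These lemmas are proved in Appendices A and B. They give our first main result.

**Theorem 1.** *Under Assumption 1, at load $\alpha$,*
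$$\mathbb P(H_m=0)\longrightarrow\begin{cases}e^{-\Lambda(\alpha)},&\alpha<\alpha_c,\\0,&\alpha>\alpha_c.\end{cases}$$
*Hence $m/(\kappa_m^*)^d$ converges in distribution to a variable $A\in(0,\alpha_c]$ with $\mathbb P(A\ge\alpha)=e^{-\Lambda(\alpha)}$. This law has an atom of mass $e^{-\Lambda(\alpha_c)}\in(0,1)$ at $\alpha_c$.*

*Proof.* We always have $N_1=0$. By Lemmas 3 and 4, the probability that all $N_k$ vanish has the displayed limit. Apply this with $\kappa-1$ and $\kappa+1$, and use (2) and Lemma 1(iii). The atom is present because $0<\Lambda(\alpha_c)<\infty$. ∎

## 5 Training Error and Generalizability

One short cycle can prevent an exact fit while hardly affecting the training error. To show that the training error has its threshold at the same load, we need the generator to have the same dimension as the data.

**Assumption 2.** $Q(\mathcal B(y,r))\le C_0r^d$ for all $y$ and $r$, and $\liminf_{r\to0}Q(\mathcal B(y,r))/r^d>0$ for $Q$-almost every $y$.

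By Lebesgue differentiation, both assumptions hold for any two overlapping bounded densities on a compact subset of $\mathbb R^d$ or on a compact Riemannian $d$-manifold. They allow us to fix a set $\Omega$ with $\mu(\Omega)>0$ and constants $\theta,r_*>0$ such that
$$P(\mathcal B(y,r)),\ Q(\mathcal B(y,r))\ge\theta r^d\qquad(y\in\Omega,\ r\le r_*).\tag{3}$$

From now on, $c$ and $C$ denote positive constants depending only on $(\mathcal D,\Delta,P,Q)$. In the next three lemmas, both assumptions hold, the load is $\alpha=e^\varepsilon\alpha_c$ for a sufficiently small fixed $\varepsilon>0$, and
$$\Theta=\frac{\pi s_*\sigma}{\sqrt{2\varepsilon}}.$$

The first lemma constructs a nearly perfect loss function.

**Lemma 5.** *W.h.p. some $L\in\mathcal F_\kappa$ with $L\le C\Theta$ violates at most $C\Theta^de^{-\Theta}m$ of the constraints (1).*

The second finds many chains along which any good loss function must climb.

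**Lemma 6.** *For each fixed integer $\ell\ge2$, w.h.p. there are at least $c\ell^{-3}\Theta^{-2d-1}e^{-\Theta}m$ index-disjoint $\ell$-step chains with $Y_0,Y_\ell\in\Omega$ and gain at least $\varepsilon^2(\ell-1)-C\Theta$.*

The third says that a good loss function has little room to climb.

**Lemma 7.** *There is a constant $c_0\in(0,1]$ such that, for each fixed $\eta\in(0,1/4)$, the following holds w.h.p. Whenever $L\in\mathcal F_\kappa$ has $\sum_i\xi_i<c_0\eta m$, and $\mathcal I,\mathcal I'\subset\{i:y_i\in\Omega\}$ each have at least $\eta m$ elements,*
$$\max_{i\in\mathcal I'}L(y_i)\ge\min_{i\in\mathcal I}L(y_i)-C\log^2(1/\eta).$$

Appendices C to E contain the proofs. Our second main result follows.

**Theorem 2.** *Under Assumptions 1 and 2:*

(i) *At load $\alpha\le\alpha_c$, $H_m\to0$ in probability. At load $\alpha>\alpha_c$, there is $c(\alpha)>0$ such that $H_m\ge c(\alpha)$ w.h.p.*

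(ii) *For every sufficiently small $\varepsilon>0$, at load $e^\varepsilon\alpha_c$, w.h.p.*
$$\varepsilon^{d+13}\exp\Big(-\frac{\pi s_*\sigma}{\sqrt{2\varepsilon}}\Big)\le H_m\le\varepsilon^{-d-1}\exp\Big(-\frac{\pi s_*\sigma}{\sqrt{2\varepsilon}}\Big).$$

*Proof.* Each constraint violated in Lemma 5 has slack at most $B+C\Theta$. This gives the upper bound in (ii).

For the lower bound, take $\ell=\lceil\varepsilon^{-4}\rceil+1$ in Lemma 6, and write its bound on the number of chains as $4\eta m$. Then $\eta\ge c\varepsilon^{d+25/2}e^{-\Theta}$, so $\log^2(1/\eta)\le C/\varepsilon$.

Suppose some $L\in\mathcal F_\kappa$ has $\sum_i\xi_i<c_0\eta m$. Since the chains are disjoint, at least $3\eta m$ of them have total slack below one. By Lemma 1(i), these satisfy $L(Y_\ell)-L(Y_0)\ge\varepsilon^{-2}/2$. Let $l$ be a median of their values $L(Y_0)$. At least $\eta m$ starting points have loss at most $l$, and at least $\eta m$ end points have loss at least $l+\varepsilon^{-2}/2$. Lemma 7 now gives $\varepsilon^{-2}/2\le C/\varepsilon$, which is false for small $\varepsilon$. Hence $H_m\ge c_0\eta$.

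Part (i) follows from (ii), because $H_m$ is nonincreasing in $\kappa$. ∎

**Remark 1.** Assumption 2 cannot simply be dropped. If $P(\operatorname{supp}Q)=0$, the function $(B-\kappa\Delta(x,\operatorname{supp}Q))_+$ shows that $H_m\to0$ at every load, although Theorem 1 may still apply.

### 5.1 Consequences for Generalization

**Corollary 1.** *Under Assumptions 1 and 2, at load $\alpha$:*

(i) *If $P=Q$, the gap between the optimal population error and $H_m$ tends to its largest possible value, $\mathbb E\Delta(x,y)$, if and only if $\alpha\le\alpha_c$.*

(ii) *For each sufficiently large $\lambda$, w.h.p. $S_m\le C\log\lambda$ if $\alpha\le\alpha_c$, and $S_m\ge c(\alpha)\lambda$ if $\alpha>\alpha_c$.*

*Proof.* If $P=Q$, then $\mathbb E(\Delta(x,y)+L(x)-L(y))_+\ge\mathbb E\Delta(x,y)$, with equality for constant $L$. Constant functions also give $H_m\le\mathbb E\Delta(x,y)+o(1)$ in probability. So (i) follows from Theorem 2(i).

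For (ii), the lower bound follows from $S_m\ge\lambda H_m$. For the upper bound, choose $\varepsilon$ with $\Theta=2\log\lambda$ and use the function of Lemma 5. It is built for a higher load, so its Lipschitz constant is admissible. ∎

## 6 Pixel Cubes and Unpaired Objectives

### 6.1 The $\ell_1$ Margin

Let $u_*=1.19967\ldots$ be the positive solution of $u\tanh u=1$. The number $u_*/\cosh u_*=0.66274\ldots$ is the Laplace limit, known from the series solution of Kepler's equation.

**Theorem 3.** *Let $P=Q$ be uniform on $[-1,1]^d$, with $\Delta(x,y)=\|x-y\|_1$. Then*
$$\alpha_c=\Big(\frac{u_*}{\cosh u_*}\Big)^{2d}=(0.43922\ldots)^d,\qquad\Theta=\frac\pi{u_*}\sqrt{\frac d\varepsilon}.$$
*If $d=1$ and $\alpha=(u/\cosh u)^2$ with $0<u\le u_*$, then*
$$\mathbb P(A\ge\alpha)=\frac{\sqrt\alpha\,\sinh(2\sqrt\alpha)}{2u\tanh u}.$$
*In particular, the atom then has mass $0.5796\ldots$*

Thus the critical Lipschitz constant is $(2.2767\ldots)\,m^{1/d}$, with the same factor in every dimension.

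### 6.2 Comparison with the All-Pairs Objective

The population error could also be estimated from all $m^2$ pairs. That estimate has no phase of vanishing error at positive load.

**Theorem 4.** *Under Assumptions 1 and 2, at every load $\alpha>0$ there is $c(\alpha)>0$ such that w.h.p.*
$$\min_{L\in\mathcal F_\kappa}\frac1{m^2}\sum_{i,j}\big(\Delta(x_i,y_j)+L(x_i)-L(y_j)\big)_+\ge c(\alpha).$$

Both theorems are proved in Appendix F.

## 7 Conclusions

Random pairing gives the non-parametric LS-GAN a sharp memorization capacity, which depends on the two distributions only through their overlap measure. The same eigenvalue function governs the exponentially small training error just above capacity.

The results are asymptotic in $m$, with the dimension and the generator fixed. The lower bounds on the error apply to every $\kappa$-Lipschitz network, while the upper bounds use the whole Lipschitz class. We have not determined the polynomial factor in Theorem 2, nor proved that $H_m$ converges above capacity.

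## Appendix A: Proof of Lemmas 1 and 2

*Proof of Lemma 1.* For (i), sum the inequalities
$$L(Y_j)\ge L(X_j)+\Delta(X_j,Y_j)-\xi_{i_j}\ge L(Y_{j-1})-r_j+\Delta(X_j,Y_j)-\xi_{i_j}.$$

For (ii), we may assume $\mathcal I\ne\emptyset$. Let $l_i$ be $B$ plus the supremum of the gains of walks in $\mathcal I$ ending at $i$, so that $B\le l_i\le M+B$. Put
$$L(x)=\max_{i\in\mathcal I}\big(l_i-\kappa\Delta(x,y_i)\big)_+.$$
Extending a walk by one step gives $l_j\ge l_i-\kappa\Delta(y_i,x_j)+\Delta(x_j,y_j)$ for $i,j\in\mathcal I$. Also $l_j\ge\Delta(x_j,y_j)$. Hence $L(y_j)\ge l_j\ge L(x_j)+\Delta(x_j,y_j)$.

For (iii), a cycle of positive gain forces positive slack by (i). If there is none, erasing cycles from a walk cannot decrease its gain. All gains are then at most $mB$, and (ii) applies. ∎

*Proof of Lemma 2.* We use two standard facts.

- Jentzsch's theorem [17]: the spectral radius of a Hilbert–Schmidt operator with strictly positive kernel is a simple eigenvalue with a positive eigenfunction, and all other eigenvalues have smaller modulus.
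- An isolated simple eigenvalue of an analytic family of bounded operators is locally analytic, and so is its spectral projection [18].

They show that $\rho$ is analytic. For $k\ge2$,
$$\operatorname{tr}T_s^k=\int e^{s\operatorname{per}(y)}\,\mathrm d\mu^{\otimes k},\qquad|\operatorname{tr}T_s^k-\rho(s)^k|\le\|T_s\|_{\rm HS}^2\,\rho_2(s)^{k-2},$$
where the second largest eigenvalue modulus $\rho_2(s)<\rho(s)$ is continuous in $s$. This proves the trace asymptotics.

The same formulas show that $\log\rho$ is a limit of convex functions, so $\Phi''(s)\ge d/s^2$. Clearly $\Phi(s)\to\infty$ as $s\to0$. Since $\mu$ has no atoms, the lower bound $\rho(s)\ge\mu(\mathcal D)^{-1}\iint e^{s\Delta}\,\mathrm d\mu\,\mathrm d\mu$ grows exponentially. So $\Phi(s)\to\infty$ as $s\to\infty$, and $s_*$ exists and is unique.

Finally, let $\Pi_z$ be the spectral projection and put $\varphi_z=\rho(z)^{-1}T_z\Pi_z1$, with the integral evaluated at every $y\in\mathcal D$. This family is analytic in $C(\mathcal D)$ and strictly positive for real $z$. Compactness gives the bounds on a small disc. ∎

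## Appendix B: Proof of Lemmas 3 and 4

Let $\tau$ be the measure on $[0,\infty)$ with $\tau[0,r]=r^d$. Then
$$\int e^{-zr}\tau(\mathrm dr)=\frac{d!}{z^d}\quad(\operatorname{Re}z>0),\qquad\tau^{\otimes k}\Big\{\sum_jr_j<t\Big\}=\frac{(d!)^kt^{dk}}{(dk)!}.$$
With $\widetilde V=\operatorname{per}(y)-\sum_jr_j$, it follows that
$$k\Lambda_k=(\mu^{\otimes k}\otimes\tau^{\otimes k})\{\widetilde V>0\}.\tag{4}$$
At load $\alpha$, Assumption 1 gives, for $Q$-almost every $y$ and all $r$,
$$mP\{x:\kappa\Delta(y,x)\le r\}\longrightarrow\alpha p(y)r^d.\tag{5}$$
For large $m$, the left side is at most $2\alpha C_0r^d$ for all $y$ and $r$.

*Proof of Lemma 3.* By Lemma 2, uniformly for real $s$ near $s_*$,
$$Z_k(s):=\int e^{s\widetilde V}\,\mathrm d\mu^{\otimes k}\mathrm d\tau^{\otimes k}=(d!/s^d)^k\operatorname{tr}T_s^k=(1+o(1))e^{k\Phi(s)}.$$
Apply $t^n\le(n/(es_*))^ne^{s_*t}$ and $n!\ge\sqrt{2\pi n}(n/e)^n$ with $n=dk$. This gives
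$$\Lambda_k\le\frac{Z_k(s_*)}{k\sqrt{2\pi dk}}\le Ck^{-3/2}\alpha_c^{-k},$$
so $\Lambda(\alpha_c)<\infty$.

Next consider the probability measure with density $e^{s_*\widetilde V}/Z_k(s_*)$. Under it, the moment generating function of $\widetilde V/\sqrt k$ is $Z_k(s_*+t/\sqrt k)/Z_k(s_*)$, which tends to $e^{\sigma^2t^2/2}$. So the event $0<\widetilde V\le\sqrt k$ has probability at least $c$ for large $k$. By (4), $k\Lambda_k\ge ce^{-s_*\sqrt k}\alpha_c^{-k}$, and the series diverges for $\alpha>\alpha_c$. ∎

*Proof of Lemma 4.* Given the generated samples, the link lengths of a cycle are independent. By (4), (5) and dominated convergence, $\mathbb EN_k\to\Lambda_k\alpha^k$.

A joint factorial moment of $N_2,\dots,N_K$ counts ordered families of distinct positive cycles. By independence, index-disjoint families contribute the corresponding product of the means in the limit.

Consider an overlapping family on $n$ indices. Each of its $n$ real examples must lie within $KB/\kappa$ of a prescribed generated sample, which has conditional probability $O(m^{-n})$. Moreover, some index has two different predecessors, since otherwise intersecting cycles would coincide. Two distinct generated samples must therefore lie within $2KB/\kappa$ of each other. This has probability $o(1)$ because $Q$ has no atoms. Overlapping families thus contribute $o(1)$, and the method of factorial moments gives the Poisson limit.

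For the tail, put $p_m(y)=m\int e^{-s_*\kappa\Delta(y,x)}P(\mathrm dx)$. By (5), $p_m\to\alpha\,d!\,s_*^{-d}p$ boundedly and $Q$-almost everywhere. Let $T^{(m)}$ be the operator on $L^2(Q)$ with kernel $\sqrt{p_m(y)}\,e^{s_*\Delta(y,y')}\sqrt{p_m(y')}$. It converges in Hilbert–Schmidt norm to an operator of norm $\alpha/\alpha_c$. Markov's inequality for $e^{s_*\widetilde V}$ gives
$$\mathbb EN_k\le\tfrac1k\operatorname{tr}(T^{(m)})^k\le\|T^{(m)}\|_{\rm HS}^2\,\|T^{(m)}\|^{k-2}.$$
If $\alpha<\alpha_c$, this decays geometrically in $k$, uniformly for large $m$. ∎

## Appendix C: Proof of Lemma 5

We first prove two auxiliary lemmas under Assumptions 1 and 2. Bounds written $O(1)$ or $O(m)$ as $m\to\infty$ may depend on all fixed parameters.

Fix $k\ge1$ and $R>0$, and call a walk *short* if all $r_j\le R$. Two intersecting chains *overlap simply* if their common indices form one consecutive block in both, in the same order.

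**Lemma 8.** *At any load $\alpha$:*

(i) *The expected number of short $k$-step walks whose first repeated index is $i_k$ is $O(1)$.*

(ii) *The expected number of intersecting pairs of short $k$-step chains is $O(m)$. Pairs that do not overlap simply contribute $O(1)$.*

(iii) *Let $F(y_0,r_1,y_1,\dots,r_k,y_k)\ge0$ be bounded and measurable, and vanish if some $r_j>R$. Suppose it is almost everywhere continuous in $(r_j)$ for each fixed $(y_j)$. Then, in $L^2$,*
$$\frac1m\sum_{\rm chains}F\longrightarrow\alpha^k\int F\;\mu(\mathrm dy_0)\cdots\mu(\mathrm dy_{k-1})\,Q(\mathrm dy_k)\prod_{j=1}^k\tau(\mathrm dr_j).$$

*Proof.* Suppose $e$ prescribed links form a forest on the sample points. Integrating out leaves one at a time, using the ball bounds for $P$ and $Q$, shows that all these links are short with probability $O(m^{-e})$. A pattern on $n$ indices that contains such a forest therefore has expected count $O(m^{n-e})$.

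In (i) there are $k$ indices. The $k$ links form a forest, since each has its own generated endpoint.

In (ii), start with the $k$ disjoint links of the first chain. Call an index of the second chain *new* if it is not in the first. For each new index before the first common index, add its outgoing link. For each later new index, add its incoming link. These links are distinct, and each has an endpoint lying on no other link. We obtain a forest with $n-1$ links.

If the overlap is not simple, the second chain has two successive visits to the first that are not joined by a link of the first. Add the link entering the later visit. It either has a new endpoint, or joins two different components formed by the first chain's links. So we obtain a forest with $n$ links. This proves (ii).

In (iii), the mean converges by conditioning on the generated samples and using (5) with dominated convergence. Disjoint chains are independent, so by (ii) the sum has variance $O(m)$. ∎

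Now let $\alpha=e^\varepsilon\alpha_c$. For $\gamma\in\{0,\varepsilon^2\}$, define an operator on functions of a point $y$ and a *height* $h\in\mathbb R$ by
$$\mathcal Kg(y,h)=\alpha\iint g\big(y',\,h+\Delta(y,y')-r-\gamma\big)\,\tau(\mathrm dr)\,\mu(\mathrm dy').$$
The function $\varphi_z(y)e^{zh}$ is fixed by $\mathcal K$ when
$$\Phi(z)-\Phi(s_*)=-\varepsilon+\gamma z.$$
Substitute $z=s_*+\sqrt\varepsilon\,v$ and divide by $\varepsilon$. The resulting equation is analytic in $(\sqrt\varepsilon,v)$, and reduces to $\sigma^2v^2/2=-1$ at $\varepsilon=0$. The implicit function theorem gives a solution
$$z=\beta+\mathrm i\omega=s_*+\mathrm i\sqrt{2\varepsilon}/\sigma+O(\varepsilon).$$
Put $W=\pi/\omega$. For either value of $\gamma$,
$$|\beta W-\Theta|\le C,\qquad c\Theta\le W\le C\Theta.\tag{6}$$
Since $\varphi_z=\varphi_\beta+O(\omega)$ uniformly, we can write $\arg\varphi_z(y)=\omega b(y)$, where $b$ is continuous and $|b|\le b_0$ for a constant $b_0$. Taking imaginary parts, we get $\mathcal Kf=f$ for
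$$f(y,h)=|\varphi_z(y)|\,e^{\beta h}\sin\big(\omega(h+b(y))\big).$$

**Lemma 9.** *For sufficiently small $\varepsilon$:*

(i) *Let $\gamma=0$, $a=b_0+2+4d/s_*$, $J=[a,W-a]$ and $I=[a,W-a-B]$. Then $f\ge c\omega e^{\beta h}$ for $h\in J$, and $\mathcal K(f1_J)\le f-c\omega$ for $h\in I$.*

(ii) *Let $\gamma=\varepsilon^2$, $\mathcal S=\{(y,h):0\le h+b(y)\le W\}$ and $g=f1_{\mathcal S}$. Then $g$ is continuous, $0\le g\le Ce^{\beta W}$, and $\mathcal Kg\ge g+c_1\omega$ on $\mathcal S$ for a constant $c_1>0$.*

*Proof.* (i) On $J$ we have $2\le h+b\le W-2$, which gives the first bound.

From $h\in I$ the new height cannot exceed $W-a$, so $f-\mathcal K(f1_J)=\mathcal K(f1_{\{h<a\}})$. Write the new height as $a-u$, and put $r_0=h+\Delta(y,y')-a\ge0$. The last expression equals
$$\alpha e^{\beta a}\int|\varphi_z(y')|\int_0^\infty\sin\big(\omega(a+b(y')-u)\big)\,e^{-\beta u}\,d\,(r_0+u)^{d-1}\,\mathrm du\,\mu(\mathrm dy').$$
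For small $\varepsilon$, the sine is at least
$$\sin(\omega(a+b(y')))-\omega u\ge\omega(1+d/\beta-u).$$
The density proportional to $e^{-\beta u}(r_0+u)^{d-1}$ is a nonincreasing reweighting of the Gamma density with shape $d$ and rate $\beta$. Its mean is therefore at most $d/\beta$. So the inner integral is at least $\omega\,d!/\beta^d$, which proves (i).

(ii) Only the last inequality needs proof. On $\mathcal S$ we have $\mathcal Kg-g=-\mathcal K(f1_{\mathcal S^c})$. If $h'$ is the new height, then $h'+b(y')=r_0-r$ for some $r_0\in[-2b_0-1,2W]$ that does not depend on $r$. There are three observations to make about this shifted height.

- On $[-W,0]\cup[W,2W]$ we have $f\le0$.
- The part $[-2b_0-3,-2b_0-2]$ corresponds to a unit interval of values $r\ge1$. This interval has $\tau$-mass at least one, and there $-f\ge c\omega$.
- Shifted heights below $-W$ contribute at most $C\int_W^\infty e^{-\beta u}(3u)^{d-1}\mathrm du=o(\omega)$ in absolute value.

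Together they prove (ii). ∎

*Proof of Lemma 5.* Take $\gamma=0$ and compute link lengths with $\kappa-1$. Put $\mathcal K_I=1_I\mathcal K$. By Lemma 9(i),
$$f1_I\ge\mathcal K_I(f1_I)+\mathcal K_I(f1_{J\setminus I})+c\omega1_I.$$
We iterate this inequality. Since $f(y,a)\le C\omega$, and $f\ge c\omega e^{\beta W}$ on $J\setminus I$, we obtain
$$\sum_{k\ge1}\mathcal K_I^k1_{J\setminus I}(y,a)\le Ce^{-\beta W},\qquad\sum_{k\ge0}\mathcal K_I^k1_I(y,a)\le C.$$
By the second bound, we can fix $n\ge1$ with $\int\mathcal K_I^n1_I(y,a)\,\mu(\mathrm dy)\le e^{-\beta W}$.

Give each walk the heights $h_0=a$ and $h_j=h_{j-1}+\Delta(Y_{j-1},Y_j)-r_j$. Call an index *bad* if some walk from it exceeds height $W-a$ without first going below $a$. Stop such a walk when it first exceeds $W-a$, and let $k$ be the smaller of $n$ and its exit time from $I$.

Then $h_0,\dots,h_{k-1}\in I$, and either $h_k\in J\setminus I$, or $k=n$ and $h_k\in I$. In both cases the walk has a further step, and its first $k+1$ links have scaled length at most $2W$. By Lemma 8(i), such initial segments with a repeated index account for $O(1)$ bad indices in expectation. By Lemma 8(iii), the number of remaining bad indices, divided by $m$, is bounded by a variable converging in probability to
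$$\alpha(2W)^d\int\Big(\sum_{k=1}^n\mathcal K_I^k1_{J\setminus I}+\mathcal K_I^n1_I\Big)(y,a)\,\mu(\mathrm dy)\le CW^de^{-\beta W}.$$

Now take any walk that avoids the bad indices, and cut it at a time of minimal height. The first part has nonpositive reduced gain. The second part never falls below its initial height, so its reduced gain is at most $W-2a$. By (2), the whole walk has $V_\kappa\le W$. Lemma 1(ii) and (6) complete the proof. ∎

## Appendix D: Proof of Lemma 6

We use the following packing principle. Give each $\ell$-step chain $\mathbf i$ a bounded weight $w(\mathbf i)\ge0$ that depends only on its own samples. Put
$$\Sigma_1=\sum_{\mathbf i}w(\mathbf i),\qquad\Sigma_2=\sum_{\mathbf i\cap\mathbf i'\ne\emptyset}w(\mathbf i)w(\mathbf i'),$$
where the second sum is over ordered pairs and includes $\mathbf i=\mathbf i'$. Let $N$ be the largest number of disjoint chains of positive weight.

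The Motzkin–Straus theorem [19], applied to the intersection graph, states that $\Sigma_1^2\le N\Sigma_2$. By Cauchy–Schwarz,
$$\mathbb EN\ge(\mathbb E\Sigma_1)^2/\mathbb E\Sigma_2.\tag{7}$$
Changing one pair changes $N$ by at most one, so $\operatorname{Var}N\le m$ by the Efron–Stein inequality. If $\mathbb EN$ has order $m$, then $N\ge\mathbb EN/2$ w.h.p.

**The weights.** Take $\gamma=\varepsilon^2$, compute link lengths with $\kappa+1$, and use $g$ from Lemma 9(ii). The function $\bar g=\max(\mathcal Kg,c_1\omega)$ is continuous, dominates $g$, and equals $\mathcal Kg$ on $\mathcal S$. Along a chain, define states $\zeta_j=(Y_j,h_j)$ by
$$h_0=W/2,\qquad h_j=h_{j-1}+\Delta(Y_{j-1},Y_j)-r_j-\gamma,$$
and put
$$t_j=\frac{g(\zeta_j)}{\bar g(\zeta_{j-1})},\qquad w=1_\Omega(Y_0)\,t_1\cdots t_{\ell-1}\,(1-r_\ell)_+\,1_\Omega(Y_\ell).$$
If $w>0$, then $\zeta_0,\dots,\zeta_{\ell-1}\in\mathcal S$, so all $r_j\le2W$. By (2), the gain is then at least
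$$h_{\ell-1}-h_0+\gamma(\ell-1)-1\ge\gamma(\ell-1)-W.$$

The factors $t_j$ have two properties:
$$\alpha\iint t_j\,\tau(\mathrm dr_j)\,\mu(\mathrm dY_j)=1\quad\text{if }\zeta_{j-1}\in\mathcal S,\tag{8}$$
$$t_u\cdots t_v\le\frac{g(\zeta_v)}{\bar g(\zeta_{u-1})}\le M:=CWe^{\beta W}\quad\text{for }u\le v.\tag{9}$$

**First moment.** By Lemma 8(iii) and (8),
$$\mathbb E\Sigma_1/m\longrightarrow\alpha\,\mu(\Omega)Q(\Omega)/(d+1).$$

**Second moment.** By Lemma 8(ii), non-simple overlaps contribute $O(1)$ to $\mathbb E\Sigma_2$. There are at most $(\ell+1)^3$ patterns of simple overlap. Fix one, with the common block in positions $u,\dots,v$ of $\mathbf i'$. By (9),
$$w(\mathbf i')\le M\cdot\underbrace{t_1\cdots t_{u-2}\,1\{r_{u-1},r_u\le2W\}}_{\rm head}\cdot\underbrace{1\{\zeta_v\in\mathcal S\}\,t_{v+1}\cdots t_{\ell-1}(1-r_\ell)_+}_{\rm tail}.$$
Factors and conditions with subscripts below one are omitted, and the tail is $1$ if $v=\ell$.

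We first sum over the new indices after the block and integrate their samples. The tail contributes at most $U_m(Y_v)$, where $U_m=1$ if $v=\ell$, and otherwise
$$U_m(y)=\sup_{h:(y,h)\in\mathcal S}m^{\ell-v}\,\mathbb E[\,\text{tail}\mid\zeta_v=(y,h)\,].$$
These functions are bounded uniformly in $m$ and $y$. For fixed generated samples, the tail is jointly continuous in $h$ and the link lengths, which range over a compact set. The weak convergence in (5) therefore gives convergence of its integrals uniformly in $h$.

For $v<\ell$, dominated convergence and (8) now show that $U_m(y)\to\alpha p(y)/(d+1)\le C$ for $Q$-almost every $y$. The point $Y_v$ is a generated sample of $\mathbf i$, and the conditional mean of $w(\mathbf i)$ given the generated samples is $O(m^{-\ell})$. Hence
$$\mathbb E\sum_{\mathbf i}w(\mathbf i)U_m(Y_v)\le C\,\mathbb E\Sigma_1+O(m)\int(U_m-C)_+\,\mathrm dQ\le C'm\tag{10}$$
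for large $m$.

Next we sum and integrate the head, given the samples of $\mathbf i$. If $u=0$, it equals $1$. If $u\ge1$, the new point $Y_{u-1}$ appears only in the condition $r_u\le2W$, which has probability at most $CW^d/m$. The remaining sum is at most $m$ when $u=1$. When $u\ge2$, its mean is at most $(1+o(1))\,m\,\mu(\mathcal D)\,\alpha(2W)^d$, by Lemma 8(iii) and (8). So the head contributes at most $CW^{2d}$, uniformly in the samples of $\mathbf i$.

Together with (10), this gives $\mathbb E\Sigma_2\le C\ell^3W^{2d}Mm$ for large $m$. By (7), w.h.p.
$$N\ge c\ell^{-3}W^{-2d-1}e^{-\beta W}m,$$
and (6) proves the lemma. ∎

## Appendix E: Proof of Lemma 7

Let $R^d=C_1\log(1/\eta)$, with $C_1\ge1$ a large constant, and put $r=R/\kappa$. Choose a maximal set $z_1,\dots,z_n\in\Omega$ with mutual distances greater than $2r$. The *cells* $\mathcal B(z_k,r)$ are disjoint, and their *doubles* $\mathcal B(z_k,2r)$ cover $\Omega$. By (3) and the upper ball bound,
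$$\frac{Q(\Omega)}{C_0(2r)^d}\le n\le\frac1{\theta r^d}.$$
Thus $n\to\infty$ and $m/n\ge cR^d$. There are also constants $c_2\le1\le C_2$, independent of $R$, such that each cell has $P$-mass and $Q$-mass at least $c_2/n$, and each double has $Q$-mass at most $C_2/n$.

Put $\eta'=\eta/(4C_2)$. We claim that the following hold w.h.p.

(a) Any $\lceil\eta'n\rceil$ doubles together contain fewer than $\eta m$ generated samples.

(b) Let $U,U'$ be any sets of cells with $|U|=u\ge\eta'n$ and $|U'|=\min(2u,\lfloor n/2\rfloor)$. Then at least $c_2^2\eta'm/4$ pairs have $x_i$ in a cell of $U$ and $y_i$ in a cell outside $U'$. The same holds with $x_i$ and $y_i$ exchanged.

In (a), each count is binomial with mean at most $\eta m/2$. By Chernoff's bound it fails with probability at most $e^{-\eta m/6}$, and there are at most $(e/\eta')^{2\eta'n}$ choices. In (b), each count is binomial with mean at least $c_2^2um/(2n)$. It fails with probability at most $\exp(-c_2^2um/(16n))$, and there are at most $(e/\eta')^{3u}$ choices for each $u$. Since $m/n\ge cC_1\log(1/\eta)$, both union bounds tend to zero when $C_1$ is large.

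Set $c_0=c_2^2/(16C_2)$, and suppose $\sum_i\xi_i<c_0\eta m=c_2^2\eta'm/4$. Draw an arc from cell $k$ to cell $k'$ if some pair with $\xi_i<1$ has $x_i$ in the first and $y_i$ in the second. Along such an arc,
$$L(z_{k'})\ge L(y_i)-R\ge L(x_i)-1-R\ge L(z_k)-1-2R.$$
Fewer than $c_2^2\eta'm/4$ pairs have $\xi_i\ge1$. So by (b), any $u\ge\eta'n$ cells have more than $\min(2u,\lfloor n/2\rfloor)$ out-neighbors, and the same bound holds for in-neighbors.

By (a), at least $\eta'n$ cells have doubles meeting $\{y_i:i\in\mathcal I\}$, and likewise for $\mathcal I'$. Let $t=\lceil\log_2(1/\eta')\rceil$. In $t$ steps, the first family reaches more than half of the cells, and more than half of the cells reach the second family. A path of at most $2t$ arcs therefore leads from the first family to the second. For some $i\in\mathcal I$ and $j\in\mathcal I'$, this gives
$$L(y_j)\ge L(y_i)-4R-2t(1+2R)\ge L(y_i)-C\log^2(1/\eta).\qquad∎$$

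## Appendix F: Proof of Theorems 3 and 4

*Proof of Theorem 3.* Multiplying $\Delta$ by $t$ replaces $\Phi(s)$ by $\Phi(ts)$, and leaves $\alpha_c$, $s_*\sigma$ and $\Lambda$ unchanged. So we may work on $[-\frac12,\frac12]^d$, where $p=2^d/d!$ almost everywhere. The kernel factorizes over coordinates. Hence $\Phi(s)=d\log(2\rho_1(s)/s)$, where $\rho_1(s)$ is the top eigenvalue of the operator $\widehat T_s$ with kernel $e^{s|x-y|}$ on $L^2[-\frac12,\frac12]$.

Write $s=2u\tanh u$ and $w=2u$. Direct integration gives
$$\int_{-1/2}^xe^{s(x-y)}\cosh(wy)\,\mathrm dy=\frac{s\cosh(wx)+w\sinh(wx)}{w^2-s^2}.$$
Adding the reflected identity shows that $\cosh(wx)$ is an eigenfunction with eigenvalue $2s/(w^2-s^2)$. It is positive, so this eigenvalue is $\rho_1(s)$. Therefore
$$\Phi=2d\log\frac{\cosh u}u.$$
The minimum is at $u_*$. There $s_*=2$, $\mathrm d^2\Phi/\mathrm du^2=2d$ and $\mathrm ds/\mathrm du=2u_*$. So $\sigma^2=d/(2u_*^2)$, which gives the stated $\alpha_c$ and $\Theta$.

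Now let $d=1$. For $s>0$, $\widehat T_s$ is the inverse of $(2s)^{-1}(\partial^2-s^2)$ with boundary conditions $\varphi'(\pm\frac12)=\pm s\varphi(\pm\frac12)$. The characteristic function of this regular Sturm–Liouville problem is
$$\chi_s(t)=e^s\Big(\cosh\frac w2-\frac ws\sinh\frac w2\Big)\Big(\cosh\frac w2-\frac sw\sinh\frac w2\Big),\qquad w^2=s^2+2st.$$
It is entire of order $1/2$ in $t$, with $\chi_s(0)=1$ and $\chi_s'(0)=-1$. Its zeros are simple, and they are the reciprocals of the eigenvalues of $\widehat T_s$. Hadamard factorization gives, for small $t$,
$$-\log\chi_s(t)=t+\sum_{k\ge2}\frac{t^k}k\int_{[-1/2,1/2]^k}e^{s\operatorname{per}(y)}\,\mathrm dy.$$
This identity extends to complex $s\ne0$ by analyticity of the coefficients.

Put $t=2\alpha/s$ with $\alpha$ small, and average over $|s|=1$. The right side becomes $\Lambda(\alpha)$. The function $F(s)=s\chi_s(2\alpha/s)$ is entire, has $|F(0)|=\sqrt\alpha\sinh(2\sqrt\alpha)$, and tends to $s$ locally uniformly as $\alpha\to0$. So it has exactly one zero in the unit disc. This zero is $2u\tanh u$, where $u$ is the small solution of $u/\cosh u=\sqrt\alpha$. Jensen's formula now gives
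$$e^{-\Lambda(\alpha)}=\frac{|F(0)|}{2u\tanh u}.$$
Both sides are analytic in $u\in(0,u_*)$ and continuous at $u_*$, so the identity holds throughout. ∎

*Proof of Theorem 4.* Choose sets $\Omega_1,\Omega_2$ of positive $\mu$-mass at distance at least $4\delta>0$. For each $k\in\{1,2\}$, give weight one to the one-step chains with $Y_0\in\Omega_k$ and $r_1\le\delta$. By Lemma 8, $\mathbb E\Sigma_1$ has order $m$ and $\mathbb E\Sigma_2=O(m)$. By the packing principle of Appendix D, each family w.h.p. contains $c'm$ disjoint chains, for some $c'=c'(\alpha)>0$.

Let $\{y,x\}$ be a link from the first family and $\{y',x'\}$ a link from the second. For $\kappa\ge1$, the two terms of the objective indexed by $(x,y')$ and $(x',y)$ sum to at least
$$\Delta(x,y')+\Delta(x',y)-|L(x)-L(y)|-|L(x')-L(y')|\ge4\delta.$$
Different choices of the two links use different terms. The objective is therefore at least $4\delta(c')^2$. ∎
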